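\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{How Many Basis Functions Does V-learning Need?\\
A Lower Bound That Is Sharp in Even Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
V-learning compares dynamic treatment regimes by fitting the state-value
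functions of all policies in a logistic class with one set of $q$ basis
functions. We ask how fast the error of this working model can decrease when
both the basis and the data-generating process are as favorable as possible.
Consider any stationary Markov decision process with bounded utilities and
positivity, in which $d$ tailoring variables have a joint density on some set
of states. We show that, for every sequence of bases and almost every policy
under which treatment matters on that set, the $L_2$ error is at least
$\exp(-C_d\,q^{2/d}\log q)$ for all large $q$. The constant depends only on
$d$, and no smoothness is assumed. An error of order $n^{-1/2}$ therefore
requires at least a constant multiple of $(\log n/\log\log n)^{d/2}$ basis
functions. For every even $d$ and every discount factor, we construct a process
that attains the bound up to the constant in the exponent. Its tailoring
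variables have a discrete component as well as a continuous one. For odd $d$,
the construction gives the exponent $2/(d+1)$ and a gap remains.
\end{abstract}

\section{Introduction}\label{intro}

A mobile health intervention makes many treatment decisions for each patient,
has no fixed end point, and is often tailored to continuous measurements such
as blood glucose. \citet{luckett} introduced V-learning for this setting. The
method estimates the state-value function of each policy in a logistic class
and selects the policy with the largest estimated value. The same $q$ basis
functions are used for all policies. The root-$n$ theory for V-learning takes
this working model to be exact throughout the class, as does the recent theory
for online V-learning \citep{ganesaraman}. A natural way to weaken the
assumption is to let $q$ grow with the sample size. How much can be gained then
depends on the smallest approximation error that $q$ functions can achieve.

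Existing results mostly take this error as given or bound it from above.
\citet{tsitsiklis} and \citet{amortila} studied how much it is amplified by
estimators based on the Bellman equation. \citet{shi} controlled the
corresponding error for Q-functions through smoothness and a growing basis.
\citet{bellemare} posed the problem of finding the best basis for the value
functions of all policies in a finite process and reduced it to an extremal
set of policies. Upper bounds for holomorphic families of functions are well
developed in approximation theory \citep{cohen,li}. These results do not say
how accurate a small, well chosen basis could be in a favorable process, and a
worst-case example cannot say so either. We are not aware of an earlier lower
bound on the rate that applies to each process individually.

We prove such a bound. Suppose that utilities are bounded, that the data are
stationary and satisfy positivity, and that treatment matters on a set of
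states where $d$ tailoring variables have a joint density. Then the error at
almost every policy is eventually at least $\exp(-C_d\,q^{2/d}\log q)$, even
if the bases are chosen with full knowledge of the process. The exponent is
not the one suggested by polynomial approximation. With a binary treatment and
$d$ bounded tailoring variables, Taylor expansion gives the error
$\exp(-cq^{1/d})$, and this is the correct order when states are independent
and uniform. We show by construction that the dynamics can reduce the number
of basis functions to roughly its square root, so that for even $d$ both the
exponent $2/d$ and the logarithm are exact. The example uses tailoring
variables with both continuous and discrete components.

The exponent arises because the Bellman equation expresses the treatment odds,
$\exp(z^\T t)$, as a \emph{ratio} of two advantage functions, each of rank at
most $q+1$ under the working model. The numerator and denominator can each
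carry half of the coordinates. Our main technical result is that no ratio of
low-rank kernels does substantially better. Exact representability by
finite-rank kernels and their quotients has been studied in complex geometry
under the name of the Umehara algebra \citep{umehara,cheng}. We need a
quantitative statement, which we obtain from a numerically stable version of
the dimension counts used for differentially finite functions
\citep{stanley,lipshitz}. The construction uses the independence of the binary
digits of a truncated exponential variable \citep{marsaglia} and the familiar
device of sampling one term of a series at random \citep[see, e.g.,][]{rhee}.

Section~\ref{setup} reviews V-learning and defines the approximation error.
Section~\ref{theory} states the results, and Section~\ref{example} describes
the process that attains the bound. Section~\ref{conc} discusses implications
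and open cases. All proofs are in the Appendix.

\section{V-learning and its working model}\label{setup}

Let the state $S^t$ take values in a Borel subset $\cS$ of a Euclidean space
and let the treatment $A^t$ take values in $\{0,\ldots,K-1\}$, with $K\ge2$.
Treatment $a$ has transition kernel $P_a$ and conditional mean utility
$r_a(s)$, and $\gamma\in(0,1)$ is the discount factor. Given measurable
tailoring variables $x:\cS\to\R^p$, the logistic class consists of the
policies
\[
\pi_\beta(a;s)=\frac{\exp\{x(s)^\T\beta_a\}}{\sum_{b=0}^{K-1}\exp\{x(s)^\T\beta_b\}},
\qquad \beta_0=0,\quad \beta=(\beta_1,\ldots,\beta_{K-1})\in\cB,
\]
where $\cB\subset\R^{p(K-1)}$ is compact with positive Lebesgue measure. The
choice $x(s)=s$ gives the class of \citet{luckett}. The general form also
allows an intercept or tailoring on part of the state.

Write $P_\beta=\sum_a\pi_\beta(a;\cdot)P_a$ and
$r_\beta=\sum_a\pi_\beta(a;\cdot)r_a$. The state-value function and the
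advantage function are
\[
V_\beta=\sum_{j\ge0}\gamma^jP_\beta^jr_\beta,
\qquad
\Delta_\beta(\cdot,a)=r_a+\gamma P_aV_\beta-V_\beta .
\]
The Bellman equation is equivalent to
\begin{equation}\label{bellman}
\sum_{a=0}^{K-1}\exp\{x(s)^\T\beta_a\}\,\Delta_\beta(s,a)=0 .
\end{equation}
The value under a reference distribution $\cR$ is
$V_\cR(\pi_\beta)=\int V_\beta\,\dd\cR$.

Data are generated by a policy $\mu$ with stationary state distribution
$\rho$. Unless stated otherwise, norms and inner products of functions are
those of $L_2(\rho)$. A \emph{basis of size $q$} is any
$\Phi=(\phi_1,\ldots,\phi_q)^\T$ with entries in $L_2(\rho)$. We allow linear
dependence, so a smaller basis may be padded with zeros. V-learning models
$V_\beta$ by $v=\Phi^\T\theta$, and the population version of its estimating
equation is
\begin{equation}\label{pop}
\langle r_\beta+\gamma P_\beta v-v,\ \phi_j\rangle=0,\qquad j=1,\ldots,q .
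\end{equation}
This equation does not involve $\cR$. However $\theta$ is estimated, the
$L_2$ error of the fitted state-value function is at least
\[
\cE(\beta,\Phi)=\min_{\theta\in\R^q}\|V_\beta-\Phi^\T\theta\| .
\]
The basis may depend on the process in any way, but it may not depend on
$\beta$.

\section{Theoretical results}\label{theory}

The main results are Theorems~\ref{lower} and \ref{attain}. The lower bound
uses two assumptions.

\begin{assumption}\label{basic}
Utilities are bounded, $\rho$ is stationary under $\mu$, and
$\mu(a;s)\ge c_0>0$ for all $a$ and $s$.
\end{assumption}

\begin{assumption}\label{density}
There are a set $\cS_c\subseteq\cS$ with $\rho(\cS_c)>0$ and a subvector $z$ of
$x$, of length $d\ge1$, such that $z(S)$ has a Lebesgue density when $S$ is
drawn from $\rho$ conditionally on $\cS_c$.
\end{assumption}

We say that \emph{treatment matters} at $\beta$ if, for some $a$, the function
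$\Delta_\beta(\cdot,a)$ is nonzero on a subset of $\cS_c$ of positive
probability. Let $\cB_*$ be the set of such $\beta\in\cB$.

\begin{rmrk}
Assumption~\ref{basic} gives $\rho P_a\le c_0^{-1}\rho$, and hence
$\|P_af\|\le c_0^{-1/2}\|f\|$ by Jensen's inequality. If $\rho(\cS_c)=1$, then
$\cB_*=\cB$ unless all policies have the same state-value function almost
everywhere. Indeed, for $\beta\notin\cB_*$, the function $V_\beta$ is a fixed
point of the Bellman operator of every policy, and these operators are
contractions on $L_\infty(\rho)$. In particular, when $\rho(\cS_c)=1$ and
$\cR\ll\rho$, the unique maximizer assumed by \citet{luckett} forces
$\cB_*=\cB$.
\end{rmrk}

\begin{thm}\label{lower}
For each $d\ge1$ there is a constant $C_d$ such that, under
Assumptions~\ref{basic} and \ref{density}, the following hold with
$\epsilon_q=\exp(-C_d\,q^{2/d}\log q)$.
\begin{enumerate}
\item Let $\Phi_q$ be any basis of size $q$, for $q=1,2,\ldots$. For Lebesgue
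almost every $\beta\in\cB_*$, we have $\cE(\beta,\Phi_q)>\epsilon_q$ for all
sufficiently large $q$.
\item The Lebesgue measure of
$\{\beta\in\cB_*:\cE(\beta,\Phi)\le\epsilon_q\}$ tends to zero as
$q\to\infty$, uniformly over bases $\Phi$ of size $q$.
\end{enumerate}
\end{thm}

Because part~2 is uniform in $\Phi$, it also covers bases learned from the
data. Together with padding, it shows that an error of order $n^{-1/2}$ on a
subset of $\cB_*$ of fixed positive measure requires at least a constant
multiple of $(\log n/\log\log n)^{d/2}$ basis functions. The next result shows
that this many can suffice when $d$ is even.

\begin{thm}\label{attain}
Let $d\ge1$, $d_+=\lceil d/2\rceil$ and $\gamma\in(0,1)$. There is a process
with $K=2$, $p=d$, $\mu=1/2$, and utilities and tailoring variables bounded by
one, for which the following hold.
\begin{enumerate}
\item The state process is geometrically ergodic under $\mu$,
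Assumptions~\ref{basic} and \ref{density} hold with $z=x$, and treatment
matters at every $\beta\in\R^d$. For $\cR=\rho(\cdot\mid\cS_c)$, the value
$V_\cR(\pi_\beta)$ has a unique, well separated maximum at $\beta=0$.
\item There are bounded bases $\Phi_q$ and a constant $c_d'>0$, depending only
on $d$, such that for every compact $\cB$ and all sufficiently large $q$,
\[
\sup_{\beta\in\cB}\ \inf_{\theta}\ \sup_{s}|V_\beta(s)-\Phi_q(s)^\T\theta|
\le\exp(-c_d'\,q^{1/d_+}\log q).
\]
\item If $\cB$ is a sufficiently small cube centered at zero, then for every
basis $\Phi$ and every $\beta\in\cB$, equation~(\ref{pop}) has a unique
solution $v$ in the span of $\Phi$ in $L_2(\rho)$, and
$\|v-V_\beta\|\le(1-\sqrt\gamma)^{-1}\cE(\beta,\Phi)$.
\end{enumerate}
\end{thm}

For comparison, we record the opposite extreme. The proof uses standard
arguments for holomorphic families \citep[cf.][]{cohen}.

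\begin{prop}\label{range}
\begin{enumerate}
\item If utilities and $x$ are bounded, there are bases $\Phi_q$ and constants
$c,C>0$ with
$\sup_{\beta\in\cB}\cE(\beta,\Phi_q)\le C\exp(-cq^{1/\bar p})$, where
$\bar p=p(K-1)$.
\item Let $K=2$, let the states be independent and uniform on $[-1,1]^d$
regardless of treatment, let $x(s)=s$ and $\cB=[-1,1]^d$, and let the utility
be $2A^t-1$. Then every basis of size $q$ satisfies
$\sup_{\beta\in\cB}\cE(\beta,\Phi)\ge\exp(-Cq^{1/d})$, where $C$ depends only
on $d$.
\end{enumerate}
\end{prop}

Thus, for a binary treatment and an even number $d=p$ of bounded tailoring
variables, under Assumptions~\ref{basic} and \ref{density} with $\cB_*=\cB$,
the number of basis functions needed for uniform accuracy $\epsilon$ lies
between constant multiples of
\[
\left\{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\}^{d/2}
\qquad\mbox{and}\qquad
\{\log(1/\epsilon)\}^{d},
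\]
and both orders occur.

V-learning reports the scalar $V_\cR(\pi_\beta)$, and errors can cancel in the
integral. In part~2 of Proposition~\ref{range}, for instance, a constant basis
gives the correct value when $\cR=\rho$. The following corollary shows that
such cancellation can be destroyed by an arbitrarily small change in the
reference distribution.

\begin{cor}\label{scalar}
Suppose that Assumptions~\ref{basic} and \ref{density} hold and that $x$ is
bounded. Let $\Phi_q$ be bases and let $\theta_q:\cB\to\R^q$ be measurable,
for example solutions of (\ref{pop}). For every $\tau>0$ there is one
reference distribution $\cR$, with $\|\dd\cR/\dd\rho-1\|\le\tau$, such that for
almost every $\beta\in\cB_*$ and all sufficiently large $q$,
\[
\left|\int\Phi_q^\T\theta_q(\beta)\,\dd\cR-V_\cR(\pi_\beta)\right|
\ge\exp(-3C_d\,q^{2/d}\log q).
\]
\end{cor}

Theorem~\ref{lower} rests on the following statement about ratios, which does
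not refer to a decision process. The functions $f$ and $g$ may depend on $t$
in an arbitrary way.

\begin{thm}\label{ratio}
Let $c_d=5d(3d+6)(d+6)$. For each $M\ge1$ there is $m_0=m_0(d,M)$ such that
the following holds for $m\ge m_0$. Let $\nu$ be a measure of total mass at
most one. Let $z$ take values in $\mathcal T=[-M,M]^d$, and suppose that the
image of $\nu$ under $z$ has a density bounded by $M$. Let $|\psi|\le1$, and
let $\mathcal F$ and $\mathcal G$ be subspaces of $L_2(\nu)$ of dimension at
most $m$. Put $\delta=\exp(-c_d\,m^{2/d}\log m)$. Let $E$ be the set of
$t\in\mathcal T$ for which some $f\in\mathcal F$ and $g\in\mathcal G$ satisfy,
in $L_2(\nu)$,
\[
\|g\|\le M,\qquad \langle g,\psi\rangle=1,\qquad
\|f-e^{z^\T t}g\|\le\delta .
\]
Then $E$ has Lebesgue measure at most $m^{-2}$.
\end{thm}

\section{A process attaining the bound}\label{example}

The construction starts from the identity
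\[
\exp(y^\T\beta)=
\frac{\exp\big(\sum_{i\le d_+}y_i\beta_i\big)}
     {\exp\big(-\sum_{i>d_+}y_i\beta_i\big)} .
\]
We arrange that, at a state with tailoring variables $y$, the two advantages
are proportional to the numerator and the denominator, with opposite signs.
They then cancel in (\ref{bellman}), and the state-value function never
depends on all $d$ coordinates of $y$ at once. The difficulty is that
utilities and transitions cannot depend on $\beta$. The exponentials must be
produced by the policy's own later decisions, using bounded utilities and in
spite of discounting.

Write $\xi=2A-1$ for the current treatment and $\be_i$ for the $i$th unit
vector. At a state with $x=2^{-j}\be_i$, the mean of $\xi$ under $\pi_\beta$
is $\tanh(2^{-j-1}\beta_i)$. For a finite, possibly empty, set
$I\subset\{1,2,\ldots\}$, let $\tau_I(b)=\prod_{j\in I}\tanh(2^{-j-1}b)$.
Lemma~\ref{digits} provides a positive continuous function $H$ and
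coefficients with $|c_I(u)|\le\bar c_I$ such that
\begin{equation}\label{series}
\sum_Ic_I(u)\tau_I(b)=e^{ub}H(b)\quad(|u|\le1/3,\ b\in\R),
\qquad
\sum_I\gamma^{-|I|}\bar c_I<\infty .
\end{equation}
Define probabilities $p_I=\kappa\gamma^{-|I|}\bar c_I>0$, where $\kappa$ is the
normalizing constant. For $y\in[-1/3,1/3]^d$, define the ordered lists
\begin{align*}
\ell_0(y)&=\big((1,y_1),\ldots,(d_+,y_{d_+}),(d_++1,0),\ldots,(d,0)\big),\\
\ell_1(y)&=\big((d_++1,-y_{d_++1}),\ldots,(d,-y_d),(1,0),\ldots,(d_+,0)\big).
\end{align*}

There are three kinds of states. A \emph{main} state is a point
$y\in[-1/3,1/3]^d$. A \emph{working} state is a triple $(v,w,\ell)$, where
$v\in[-1,1]$, $w$ is a finite list of vectors, and $\ell$ is a tail of one of
the lists above. Only working states that can be reached from main states are
included. A \emph{closing} state is a pair
$(i,\zeta)\in\{1,\ldots,d\}\times\{-1,0,1\}$. The process evolves as follows,
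with zero utility wherever none is specified.
\begin{enumerate}
\item At a main state $y$, we have $x=y$. The next state is
$(\xi,\emptyset,\ell_A(y))$.
\item At $(v,\emptyset,\ell)$ with $\ell$ nonempty, we have $x=0$. Remove the
first pair $(i,u)$ from $\ell$, leaving $\ell'$, and draw $I$ with probability
$p_I$. The next state is
$\big(vc_I(u)/\bar c_I,\ (2^{-j}\be_i)_{j\in I},\ \ell'\big)$.
\item At $(v,w,\ell)$ with $w$ nonempty, $x$ is the first entry of $w$. Remove
it, leaving $w'$. The next state is $(\xi v,w',\ell)$.
\item At $(v,\emptyset,\emptyset)$, we have $x=0$ and the utility is $v$. The
next state is $(i,0)$, with $i$ uniform on $\{1,\ldots,d\}$.
\item At $(i,0)$, we have $x=\be_i$. The next state is $(i,\xi)$.
\item At $(i,\zeta)$ with $\zeta=\pm1$, we have $x=\be_i$ and the utility is
$-\zeta\xi$. The next state is a uniformly distributed main state.
\end{enumerate}
The states lie in countably many boxes of bounded dimension and can be coded
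as points of a Euclidean space. Rules~2--4 implement (\ref{series}) one
coordinate at a time. The utility in rule~6 serves only to make the optimal
policy unique.

\section{Conclusion}\label{conc}

Under Assumptions~\ref{basic} and \ref{density}, and wherever treatment
matters, no choice of basis allows V-learning to recover the state-value
functions at the root-$n$ rate with fewer than order
$(\log n/\log\log n)^{d/2}$ terms. For even $d$, this requirement on the
approximation error cannot be raised under the same assumptions. The results
are asymptotic and the constants are large, so they are not a rule for
choosing $q$ in a particular study.

The obstruction comes from using one state basis for all logistic policies. It
does not apply to features of the form $\pi_\beta(a;s)\phi(s)$, which amount to
modeling the Q-function. In part~2 of Proposition~\ref{range}, the Q-function
equals $2a-1$ under every policy, whereas the state-value functions require
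order $\{\log(1/\epsilon)\}^d$ terms.

Two cases remain open. For odd $d$, we have shown only that the best exponent
of $q$ lies between $2/(d+1)$ and $2/d$. Also, the process of
Section~\ref{example} has atoms in the distribution of $x(S)$ and state
variables that the policy does not use. The lower bound holds when $x(S)$ has
a density on the whole state space, but we do not know whether it is attained
in that smaller class.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{thm}{0}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $C_d=2c_d$. By dominated convergence, $\beta\mapsto V_\beta$ is continuous
in $L_2(\rho)$, so the sets of parameters below are measurable.

Proof of part~1: Let $p_z$ be the density of the image under $z$ of $\rho$
restricted to $\cS_c$. For an integer $M\ge1$, let $\nu_M$ be the restriction
of $\rho$ to
\[
\cS_M=\{s\in\cS_c:\|x(s)\|_\infty\le M,\ p_z(z(s))\le M\}.
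\]
These sets increase to $\cS_c$ up to a null set, and the image of $\nu_M$
under $z$ has density at most $M$. Let $\Psi$ consist of the indicators of a
countable algebra generating the Borel sets of $\cS$. If $\beta\in\cB_*$, then
by (\ref{bellman}) there is $a\ne0$ for which $\Delta_\beta(\cdot,a)$ does not
vanish almost everywhere on $\cS_c$. Hence $\cB_*$ is covered by the countably
many sets
\[
\cB(a,\psi,M)=\Big\{\beta\in\cB:
\Big|\int\Delta_\beta(\cdot,a)\psi\,\dd\nu_M\Big|\ge2/M\Big\},
\qquad a\ne0,\quad\psi\in\Psi .
\]
It suffices to treat one of them.

Write $\beta=(t,\omega)$, where $t\in\R^d$ contains the coordinates of
$\beta_a$ that multiply $z$. Dividing (\ref{bellman}) by
$\exp(x^\T\beta_a-z^\T t)$ gives
\[
e^{z^\T t}\Delta_\beta(\cdot,a)=-\sum_{b\ne a}w_b\,\Delta_\beta(\cdot,b).
\]
The functions $w_b$ depend on the state and on $\omega$, but not on $t$. They
are bounded on $\cS_M$, uniformly over $\beta\in\cB$.

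Suppose that $\beta\in\cB(a,\psi,M)$ and that $v=\Phi_q^\T\theta$ satisfies
$\|v-V_\beta\|\le\epsilon_q$. Then $\widetilde\Delta_b=r_b+\gamma P_bv-v$ is
within $(1+c_0^{-1/2})\epsilon_q$ of $\Delta_\beta(\cdot,b)$. For large $q$,
the number $c=\int\widetilde\Delta_a\psi\,\dd\nu_M$ therefore satisfies
$|c|\ge1/M$. Put
\[
g=c^{-1}\widetilde\Delta_a,\qquad
f=-c^{-1}\sum_{b\ne a}w_b\widetilde\Delta_b .
\]
Each $\widetilde\Delta_b$ is a linear function of the same vector
$(1,\theta)$. Thus $f$ and $g$ belong to subspaces of $L_2(\nu_M)$ of dimension
at most $m=q+1$ that do not depend on $t$. In $L_2(\nu_M)$,
\[
\langle g,\psi\rangle=1,\qquad\|g\|\le M',\qquad
\|f-e^{z^\T t}g\|\le M'\epsilon_q ,
\]
where $M'$ does not depend on $q$, $\Phi_q$ or $\beta$. Enlarge $M'$ so that it
exceeds $M$ and $\sup_{\cB}\|\beta\|_\infty$. Since $C_d=2c_d$, we have
$M'\epsilon_q\le\exp(-c_dm^{2/d}\log m)$ for large $q$.

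By Theorem~\ref{ratio} with $M'$ in place of $M$, for all large $q$ and every
$\omega$, the section of
$\{\beta\in\cB(a,\psi,M):\cE(\beta,\Phi_q)\le\epsilon_q\}$ at $\omega$ has
measure at most $q^{-2}$. By Fubini's theorem the whole set has measure
$O(q^{-2})$. The Borel--Cantelli lemma gives part~1.

Proof of part~2: Choose $\Phi_q$ for which the measure in question is within
$1/q$ of its supremum. Apply part~1 and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{attain}]
We use the process of Section~\ref{example} and first compute its state-value
function. Write $V_\beta=V_\beta'+V_\beta''$, where the two terms collect the
utilities from rule~4 and rule~6, respectively. We claim that $V'_\beta$
vanishes at main and closing states and that
\begin{equation}\label{formula}
V_\beta'(v,w,\ell)=v\prod_{x\in w}\{\gamma\tanh(x^\T\beta/2)\}
\prod_{(i,u)\in\ell}\{\gamma\kappa H(\beta_i)e^{u\beta_i}\}.
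\end{equation}
This function is bounded, so it is enough to verify the Bellman equation.
Under rule~3 the equation holds because $\xi$ has mean $\tanh(x^\T\beta/2)$.
Under rule~2 it holds because, by (\ref{series}),
\[
\gamma\sum_Ip_I\frac{c_I(u)}{\bar c_I}\gamma^{|I|}\tau_I(\beta_i)
=\gamma\kappa H(\beta_i)e^{u\beta_i}.
\]
It is immediate under rules~4--6. Under rule~1, the continuation values of
treatments $1$ and $0$ are
\begin{equation}\label{twoQ}
Q_1=Z(\beta)\exp\Big(-\sum_{i>d_+}y_i\beta_i\Big),\qquad
Q_0=-Z(\beta)\exp\Big(\sum_{i\le d_+}y_i\beta_i\Big),
\end{equation}
where $Z(\beta)=\gamma\prod_{i=1}^d\{\gamma\kappa H(\beta_i)\}>0$. Hence
$e^{y^\T\beta}Q_1+Q_0=0$, which proves the claim.

The times at which rule~6 is used are determined by the initial state and the
sizes of the sets $I$. Their distribution does not depend on the treatments.
From any main or working state, therefore,
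\[
V_\beta''(s)=-\frac{\varpi(s)}{d}\sum_{i=1}^d\tanh^2(\beta_i/2),
\]
where $\varpi(s)$ is the expected discounted number of uses of rule~6. It is
bounded and does not depend on $\beta$. It takes the same positive value at
all main states, whichever treatment is given there.

Proof of part~1: The states in rule~6 share one transition distribution, so
they form an atom, and this atom is reached almost surely from every state.
The return time is $d+4+|I_1|+\cdots+|I_d|$, where the $I_j$ are independent
with distribution $(p_I)$. By Lemma~\ref{digits} it has exponential moments,
and it takes the values $d+4$ and $d+5$ with positive probability. An
irreducible aperiodic chain with an accessible atom whose return time has an
exponential moment is geometrically ergodic \citep[Theorem~15.0.1]{meyn}. Each
cycle contains exactly one main state, which is uniform. Thus
Assumption~\ref{density} holds with $\cS_c$ equal to the set of main states.
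The advantages there are given by (\ref{twoQ}) and are nonzero. Finally,
$V_\cR(\pi_\beta)$ is a negative multiple of $\sum_i\tanh^2(\beta_i/2)$.

Proof of part~2: At a working state, call a coordinate $i$ \emph{active} if
$w$ is nonempty and consists of multiples of $\be_i$, or if $\ell$ contains a
pair $(i,u)$ with $u\ne0$. At most $d_+$ coordinates are active. To see this,
recall that each of $\ell_0(y)$ and $\ell_1(y)$ has a leading block of at most
$d_+$ pairs, followed by pairs with $u=0$. Until a pair outside the leading
block is removed, all active coordinates belong to that block. Afterwards at
most one coordinate is active.

Define the \emph{type} of a working state to consist of the set of coordinates
in $\ell$, the coordinate of $w$ if $w$ is nonempty, and the set of active
coordinates. The number of types is bounded in terms of $d$. By
(\ref{formula}) and (\ref{walsh}) below, for states $s$ of one type,
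\[
V_\beta'(s)=R(\beta)\int e^{u^\T\beta}\,\lambda_s(\dd u).
\]
Here $R$ is the product of $H(\beta_i)$ over the coordinates in $\ell$, divided
by $\int_0^1e^{y\beta_j}\dd y$ if $w$ has coordinate $j$. It is continuous and
depends only on the type. The signed measure $\lambda_s$ does not depend on
$\beta$, has total variation bounded uniformly in $s$, and is supported on
points of $[-1,1]^d$ whose inactive coordinates are zero.

Expand $e^{u^\T\beta}$ to degree $k-1$. For each type, take as basis functions
the moments $s\mapsto\int u^\alpha\lambda_s(\dd u)$ with $|\alpha|<k$, set to
zero on all other states. At most $k^{d_+}$ of them are nonzero. The resulting
error is at most $C^{k+1}/k!$, uniformly over states and over $\beta\in\cB$,
where $C$ does not depend on $k$. The function $V_\beta''$ is represented
exactly by $\varpi$, set to zero on closing states, and the $3d$ indicators of
the closing states. In total we have used at most $C(d)k^{d_+}$ functions, and
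the error is at most $\exp\{-(k\log k)/2\}$ for large $k$. Take
$k=\lfloor\{q/C(d)\}^{1/d_+}\rfloor$.

Proof of part~3: We follow the contraction argument of \citet{tsitsiklis}.
Choose $\cB$ so small that $\pi_\beta\le1/(2\gamma)$. Then
$\rho P_\beta\le\gamma^{-1}\rho$, so $\gamma P_\beta$ has norm at most
$\sqrt\gamma$ on $L_2(\rho)$. If $\mathsf P$ is the orthogonal projection onto
the span of $\Phi$, equation~(\ref{pop}) reads
$v=\mathsf P(r_\beta+\gamma P_\beta v)$ and has a unique solution. The bound
follows from
$v-V_\beta=\gamma\mathsf PP_\beta(v-V_\beta)+(\mathsf PV_\beta-V_\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{range}]
Proof of part~1: Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta>\gamma$.
Since $x$ is bounded, there is $r>0$ such that
$|\mathrm{Im}\,x(s)^\T\beta_a|\le\vartheta$ for complex $\beta$ with
$\|\mathrm{Im}\,\beta\|_\infty<2r$. On this strip,
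$|\sum_be^{x^\T\beta_b}|\ge\cos\vartheta\sum_b|e^{x^\T\beta_b}|$, and so
$\sum_a|\pi_\beta(a;s)|\le1/\cos\vartheta$. The series for $V_\beta$ therefore
converges uniformly to a bounded holomorphic function with values in the space
of bounded measurable functions. By Cauchy's inequality, its Taylor
coefficients at any real point have norm at most $Cr^{-|\alpha|}$. Cover $\cB$
by finitely many cubes of half-width $r/4$, and use as a basis the coefficients
of degree less than $k$ at their centers. This gives $O(k^{\bar p})$ functions
and error $O(2^{-k})$.

Proof of part~2: By symmetry, $V_\beta(s)=\tanh(s^\T\beta/2)$. Let
$\epsilon=\sup_\beta\cE(\beta,\Phi)\le1$, and let $C$ denote constants that
depend only on $d$. Choose $k\le Cq^{1/d}$ so that the odd polynomials of
degree at most $k$ form a space of dimension greater than $q$. One of them,
$W$, has norm one and is orthogonal to $\Phi$. Expansion in products of
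Legendre polynomials shows that the absolute values of its monomial
coefficients sum to at most $C^k$.

The function $F(\beta)=\int WV_\beta\,\dd\rho$ satisfies $|F|\le\epsilon$ on
$\cB$. It is holomorphic and bounded by one on the polydisc of radius $1/d$.
By the two-constants theorem, a holomorphic function bounded by one on a disc
and by $\epsilon$ on its real diameter is bounded by a fixed positive power of
$\epsilon$ on the concentric disc of half the radius. Applying this in each
variable gives $|F|\le\epsilon^\sigma$ on the polydisc of radius $1/(2d)$, for
some $\sigma=\sigma(d)>0$.

The expansion $\tanh(y/2)=\sum_{i\ge0}4y/\{y^2+(2i+1)^2\pi^2\}$ shows that the
coefficient of $y^j$ has absolute value at least $\pi^{-j-1}$ for odd $j$.
Cauchy's inequality for $F$ now gives
$|\langle W,s^\alpha\rangle|\le C^k\epsilon^\sigma$ for odd $|\alpha|\le k$.
Hence $1=\langle W,W\rangle\le C^{2k}\epsilon^\sigma$.
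\end{proof}

\begin{proof}[Proof of Corollary~\ref{scalar}]
We may assume that $\tau\le1$. Let $b=3\bar p+1$. By part~1 of
Proposition~\ref{range}, applied with $q^{3\bar p}$ functions, for $q\ge2$
there is a space $\mathcal H_q$ of dimension at most $q^b$ that contains the
entries of $\Phi_q$ and is within $C\exp(-cq^3)=o(\epsilon_q)$ of every
$V_\beta$. Choose orthonormal bases of $\mathcal H_2,\mathcal H_3,\ldots$, and
list the positive and negative parts of their elements in order as
$\psi_1,\psi_2,\ldots$. With independent $\zeta_j$ uniform on $[0,1]$, set
\[
w=1+\frac\tau2\sum_{j\ge1}j^{-2}\zeta_j\psi_j .
\]
Then $w\ge1$ and $\|w-1\|\le\tau$.

Fix $\beta$ for which the conclusion of part~1 of Theorem~\ref{lower} holds,
and let $h_q=\Phi_q^\T\theta_q(\beta)-V_\beta$. For large $q$, the projection
of $h_q$ onto $\mathcal H_q$ has norm at least $\epsilon_q/2$. Thus
$|\langle h_q,\psi_j\rangle|\ge\epsilon_qq^{-b}/4$ for some $j\le2q^{b+1}$.
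Conditioning on all variables except $\zeta_j$ gives
\[
\Pr\{|\langle h_q,w\rangle|\le\epsilon_q^2\}
\le64\tau^{-1}q^{3b+2}\epsilon_q ,
\]
which is summable in $q$. By the Borel--Cantelli lemma and Fubini's theorem,
some realization of $w$ satisfies $|\langle h_q,w\rangle|>\epsilon_q^2$
eventually, for almost every $\beta\in\cB_*$. Take
$\dd\cR/\dd\rho=w/\int w\,\dd\rho$. Since $1\le\int w\,\dd\rho\le2$, the error
in the value is eventually at least $\epsilon_q^2/2\ge\epsilon_q^3$. Also,
$\|\dd\cR/\dd\rho-1\|\le\|w-\int w\,\dd\rho\|\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ratio}]
The plan is as follows. The derivatives of $g$ in $t$ span at most $m$
dimensions. Since $e^{z^\T t}g$ is close to $f$, the same is nearly true when
$\partial$ is replaced by $\partial+z$. We show that the two families of
operators together generate only about $m^2$ dimensions. Their difference is
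multiplication by $z$, so a polynomial in $z$ of degree about $m^{2/d}$ nearly
annihilates $g$, which is impossible.

Norms are those of $L_2(\nu)$. Constants in $O(\cdot)$ depend only on $d$ and
$M$, and $m$ is large in terms of $d$ and $M$. The set $E$ is closed; suppose
that its measure exceeds $m^{-2}$. Define
\begin{gather*}
k=\lfloor m^{2/d}\rfloor,\qquad \mathcal I=\{0,\ldots,k\}^d,\qquad
N=|\mathcal I|,\\
D=m^{3d+6},\qquad\eta=D^{d+6},\qquad L=\eta^2 .
\end{gather*}
Then $k\le m^2$, $m^2<N\le2^dm^2$ and $\delta\le\eta^{-5dk}$. A rational
function will always have a denominator without real zeros, and its degree is
a bound on the degrees of its numerator and denominator.

\medskip\noindent
\emph{Step 1: choosing $f$ and $g$ rationally in $t$.}
Let $\mathrm{ex}$ be the Taylor polynomial of the exponential of degree $m^3$.
Since $\log(1/\delta)=O(m^2\log m)$, the derivatives of $\exp-\mathrm{ex}$ of
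orders $0,\ldots,2dk$ are bounded by $\delta$ on $[-dM^2,dM^2]$. For
$t\in\R^d$, let $(f_t,g_t)$ minimize
\[
\delta^2\|g\|^2+\|f-\mathrm{ex}(z^\T t)g\|^2
\quad\mbox{over }\mathcal F\times\mathcal G,
\quad\mbox{subject to }\langle g,\psi\rangle=1,
\]
and put $h_t=f_t-\mathrm{ex}(z^\T t)g_t$. In orthonormal coordinates, the
objective has a positive definite matrix $A(t)$ of order at most $2m$, with
polynomial entries of degree at most $2m^3$. The constraint is given by a
fixed vector $\ell$, which is nonzero because $E$ is nonempty. The minimizer
is $\mathrm{adj}\{A(t)\}\ell/[\ell^\T\mathrm{adj}\{A(t)\}\ell]$. Its
coordinates are therefore rational of degree $O(m^4)$, with a common
denominator. The same holds for the coordinates of $h_t$, which lies in the
fixed space spanned by $\mathcal F$ and the spaces $z^\alpha\mathcal G$ with
$|\alpha|\le m^3$. That space has dimension $O(m^{3d+1})$.

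For $t\in E$, the minimum is at most
$\delta^2M^2+(1+M)^2\delta^2\le9M^2\delta^2$. Hence
\begin{equation}\label{small}
\|g_t\|\le3M,\qquad\|h_t\|\le3M\delta\qquad(t\in E).
\end{equation}

\medskip\noindent
\emph{Step 2: two sets of approximate differential equations.}
On functions of $t$ with values in $L_2(\nu)$, define
\[
X_j=L^{-1}\partial_j,\qquad Y_j=L^{-1}(\partial_j+z_j),\qquad j=1,\ldots,d,
\]
where $\partial_j=\partial/\partial t_j$. These operators commute because $z$
does not depend on $t$. Let $G_t:\R^{\mathcal I}\to L_2(\nu)$ have columns
$X^\alpha g_t$, $\alpha\in\mathcal I$. The columns lie in $\mathcal G$, so the
matrix
\[
\Gamma(t)=(G_t^*G_t+\delta^2I)^{-1}G_t^*G_t
\]
has rank at most $m$ and norm at most one. The singular values of
$G_t\{I-\Gamma(t)\}$ have the form
$\sigma\delta^2/(\sigma^2+\delta^2)\le\delta$. Calling its columns $u_\alpha$,
we obtain, for all $t$,
\begin{equation}\label{eqg}
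X^\alpha g=\sum_{\alpha'\in\mathcal I}\Gamma_{\alpha'\alpha}X^{\alpha'}g+u_\alpha,
\qquad\|u_\alpha\|\le\delta .
\end{equation}
The same construction for $f_t$ gives a matrix $\Gamma'(t)$ and remainders
$u'_\kappa$. Put $\widetilde g=e^{-z^\T t}f$. Since
$Y^\kappa\widetilde g=e^{-z^\T t}X^\kappa f$,
\begin{equation}\label{eqf}
Y^\kappa\widetilde g
=\sum_{\kappa'\in\mathcal I}\Gamma'_{\kappa'\kappa}Y^{\kappa'}\widetilde g
+e^{-z^\T t}u'_\kappa,
\qquad\|u'_\kappa\|\le\delta .
\end{equation}

\medskip\noindent
\emph{Step 3: a point where the coefficients vary slowly.}
Derivatives of $f_t$ and $g_t$ of order at most $dk$ have rational coordinates
of degree $O(m^6)$, with a common denominator. By Cramer's rule for matrices of
order $N=O(m^2)$, the entries of $\Gamma$ and $\Gamma'$ and the coordinates of
all $u_\alpha$ and $u'_\kappa$ are rational of degree $O(m^8)$. Together with
the coordinates of $g_t$ and $h_t$, all taken in orthonormal bases, these are
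at most $D$ rational functions of degree at most $D$. By Lemma~\ref{rational},
the exceptional set for this family has measure $O(1/D)$, which is less than
$m^{-2}$. Choose $t_0\in E$ outside it. At $t_0$, for $|\lambda|\le2dk$,
\begin{equation}\label{derivs}
\begin{gathered}
|\partial^\lambda\Gamma_{\alpha'\alpha}|,\
|\partial^\lambda\Gamma'_{\kappa'\kappa}|\le\eta^{|\lambda|},\qquad
\|\partial^\lambda u_\alpha\|,\ \|\partial^\lambda u'_\kappa\|
\le\delta\eta^{|\lambda|},\\
\|\partial^\lambda g\|\le3M\eta^{|\lambda|},\qquad
\|\partial^\lambda h\|\le3M\delta\eta^{|\lambda|}.
\end{gathered}
\end{equation}

\medskip\noindent
\emph{Step 4: the mixed derivatives nearly have rank $m^2$.}
Let $T$ and $\widetilde T$ be the maps from
$\R^{\mathcal I}\otimes\R^{\mathcal I}$ to $L_2(\nu)$ whose columns
$(\alpha,\kappa)$ are $X^\alpha Y^\kappa g$ and
$X^\alpha Y^\kappa\widetilde g$, evaluated at $t_0$. In the rest of this step,
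everything is evaluated at $t_0$ after differentiation.

Let $\bar h=f-e^{z^\T t}g=h+(\mathrm{ex}-\exp)(z^\T t)\,g$. By (\ref{derivs})
and the Leibniz rule,
$\|\partial^\lambda\bar h\|\le6M\delta(\eta+M)^{|\lambda|}$ for
$|\lambda|\le2dk$. Since $L\ge\eta+2M$, each column
\[
X^\alpha Y^\kappa(\widetilde g-g)
=e^{-z^\T t}(X-z/L)^\alpha X^\kappa\bar h
\]
has norm $O(\delta)$. There are $N^2$ columns, so
$\|\widetilde T-T\|=O(N\delta)$ in operator norm. In the same way,
$Y^\kappa u_\alpha$ and $X^\alpha(e^{-z^\T t}u'_\kappa)$ have norm $O(\delta)$.

Applying $Y^\kappa$ to (\ref{eqg}) gives
\[
X^\alpha Y^\kappa g=\sum_{\alpha'\in\mathcal I}\sum_{\lambda\le\kappa}
\binom\kappa\lambda(X^\lambda\Gamma_{\alpha'\alpha})\,
X^{\alpha'}Y^{\kappa-\lambda}g+Y^\kappa u_\alpha .
\]
Every $X^{\alpha'}Y^{\kappa-\lambda}g$ is again a column of $T$. The terms with
$\lambda=0$ form $T(\Gamma\otimes I)$. Each coefficient with $\lambda\ne0$ has
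absolute value at most $(k\eta/L)^{|\lambda|}\le k/\eta$. Thus
\begin{equation}\label{first}
T=T(\Gamma\otimes I+B_1)+O(N\delta),\qquad\|B_1\|\le N^2k/\eta\le1/8 .
\end{equation}
Applying $X^\alpha$ to (\ref{eqf}) gives the corresponding identity for
$\widetilde T$. After replacing $\widetilde T$ by $T$, it reads
\begin{equation}\label{second}
T=T(I\otimes\Gamma'+B_2)+O(N\delta),\qquad\|B_2\|\le1/8 .
\end{equation}
Substituting (\ref{second}) into the right side of (\ref{first}) yields
$T=T(\Gamma\otimes\Gamma')+TB+O(N\delta)$ with $\|B\|\le1/2$. Hence
\begin{equation}\label{lowrank}
\|T-T_0\|=O(N\delta),\qquad
T_0=T(\Gamma\otimes\Gamma')(I-B)^{-1},\qquad\mathrm{rank}\,T_0\le m^2 .
\end{equation}

\medskip\noindent
\emph{Step 5: a polynomial that nearly annihilates $g_{t_0}$.}
For $\lambda\in\mathcal I$, we have $z^\lambda g=L^{|\lambda|}(Y-X)^\lambda g$.
At $t_0$, this is a combination of columns of $T$ whose coefficients have
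absolute sum at most $(2L)^{dk}$. Thus there is a linear map
$J:\R^{\mathcal I}\to\R^{\mathcal I}\otimes\R^{\mathcal I}$, with
$\|J\|\le N(2L)^{dk}$, such that
$TJc=\sum_\lambda c_\lambda z^\lambda g_{t_0}$. Since $N>m^2$, some unit vector
$c$ satisfies $T_0Jc=0$. For $W(y)=\sum_\lambda c_\lambda y^\lambda$,
(\ref{lowrank}) gives
\begin{equation}\label{annihilate}
\|W(z)g_{t_0}\|=O\{N^2(2L)^{dk}\delta\}.
\end{equation}

\medskip\noindent
\emph{Step 6: contradiction.}
By Lemma~\ref{rational} applied to $W$, outside a set $E'\subset\mathcal T$ of
measure at most $m^{-2}$ we have
$|\partial^\alpha W(y)|\le\eta^{|\alpha|}|W(y)|$ for all
$\alpha\in\mathcal I$. For such $y$, Taylor's formula gives
\[
\lambda!\,|c_\lambda|
=\Big|\sum_{\alpha:\,\lambda+\alpha\in\mathcal I}
\partial^{\lambda+\alpha}W(y)\frac{(-y)^\alpha}{\alpha!}\Big|
\le N(M\eta)^{dk}|W(y)| .
\]
Some $|c_\lambda|$ is at least $1/N$, so $|W|\ge N^{-2}(M\eta)^{-dk}$ on
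$\mathcal T\setminus E'$. Split $\langle g_{t_0},\psi\rangle$ according to
whether $z\in E'$. The Cauchy--Schwarz inequality, (\ref{small}) and
(\ref{annihilate}) give
\[
1\le3M(Mm^{-2})^{1/2}+N^2(M\eta)^{dk}\|W(z)g_{t_0}\|
=O(1/m)+O\{N^4(2M\eta^3)^{dk}\delta\}.
\]
For large $m$, both $N^4$ and $2M$ are at most $\eta^{1/2}$. The last term is
then $O(\eta^{4dk}\delta)=O(\eta^{-dk})$, and the right side is less than one.
This contradiction proves the theorem.
\end{proof}

The next lemma is a crude multivariate form of a classical estimate for
logarithmic derivatives \citep{macintyre}.

\begin{lem}\label{rational}
Consider at most $D$ rational functions on $\R^d$, each with numerator and
denominator of degree at most $D$ and with a denominator that has no real
zeros. For every $\eta>0$, outside a subset of $[-M,M]^d$ of measure at most
$8d(2M)^{d-1}D^{d+5}/\eta$, each function $r$ in the family satisfies
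$|\partial^\alpha r|\le\eta^{|\alpha|}|r|$ for all $|\alpha|\le D$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{rational}]
Fix $r$, a multi-index with $|\alpha|<D$, and a coordinate $j$. The function
$R=\partial^\alpha r$ has numerator and denominator of degree at most $D^2$.
Restrict it to a line parallel to the $j$th axis. If it vanishes identically
there, so does $\partial_jR$. Otherwise, $\partial_jR/R$ is a sum of at most
$2D^2$ terms $\pm(t_j-\zeta)^{-1}$ with $\zeta$ complex. Thus
$|\partial_jR|\le\eta|R|$ unless $t_j$ is within $2D^2/\eta$ of the real part
of some $\zeta$. This excludes a set of length at most $8D^4/\eta$. Integrate
over the other coordinates and sum over the at most $dD^{d+1}$ choices of
$(r,\alpha,j)$. Outside the resulting set, the claim follows by induction on
$|\alpha|$.
\end{proof}

\begin{lem}\label{digits}
For each finite $I\subset\{1,2,\ldots\}$ there is a function
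$\chi_I:[0,1]\to\{-1,1\}$ with
\begin{equation}\label{walsh}
\tau_I(b)=\int_0^1\chi_I(y)e^{yb}\,\dd y\Big/\int_0^1e^{yb}\,\dd y .
\end{equation}
There are also a positive continuous function $H$, constants $\bar c_I>0$, and
continuous functions $c_I:[-1/3,1/3]\to[-\bar c_I,\bar c_I]$ such that
$\sum_Ic_I(u)\tau_I(b)=e^{ub}H(b)$ for all real $b$, and
$\sum_I\lambda^{|I|}\bar c_I<\infty$ for every $\lambda>0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{digits}]
Write $y=\sum_j2^{-j}y_j$ in binary and let
$\chi_I(y)=\prod_{j\in I}(2y_j-1)$. Up to sign these are the Walsh functions,
which form an orthonormal basis of $L_2[0,1]$. Since $e^{yb}$ factors over the
digits, the digits are independent under the density proportional to $e^{yb}$,
and $2y_j-1$ has mean $\tanh(2^{-j-1}b)$. This proves (\ref{walsh}).

Let $\varphi(y)=\exp\{-(y-1/3)^{-1}-(2/3-y)^{-1}\}$ on $(1/3,2/3)$ and
$\varphi=0$ elsewhere. This function is smooth and satisfies the Gevrey bound
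$\sup|\varphi^{(r)}|\le C^{r+1}(r!)^2$. The bound follows from Cauchy's
inequality for $e^{-1/y}$ on discs of radius $y/2$ and the Leibniz rule.
Define
\[
c_I(u)=\int_0^1\varphi(y-u)\chi_I(y)\,\dd y,\qquad
H(b)=\int_0^1\varphi(y)e^{yb}\,\dd y\Big/\int_0^1e^{yb}\,\dd y .
\]
For $|u|\le1/3$, the function $\varphi(\cdot-u)$ is supported in $[0,1]$.
Parseval's identity and (\ref{walsh}) therefore give
$\sum_Ic_I(u)\tau_I(b)=e^{ub}H(b)$.

Let $|I|=r$. Averaging $\varphi(y-u)\chi_I(y)$ over the digits in $I$ gives
$2^{-r}$ times an $r$-fold difference of $\varphi$ with steps $2^{-j}$,
$j\in I$. Hence
\[
|c_I(u)|\le\bar c_I:=C^{r+1}(r!)^2\prod_{j\in I}2^{-j}.
\]
Since $\sum_{j\in I}j\ge r^2/2$, we have
$\sum_{|I|=r}\prod_{j\in I}2^{-j}\le2^{-r^2/4}\prod_{j\ge1}(1+2^{-j/2})$.
Finally, $\sum_r(C\lambda)^r(r!)^22^{-r^2/4}$ is finite for every $\lambda>0$.
\end{proof}

\end{document}
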